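\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\csp}{\operatorname{CSP}}
\newcommand{\rcc}{\textup{RCC-8}}
\newcommand{\bigoh}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Beating Exhaustive Search for RCC-8:\\ A Short Proof via Chains and Triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Satisfiability in the \emph{region connection calculus} \rcc{} is a central NP-hard problem in spatial reasoning. Lagerkvist, Groven, and Eriksson gave an algorithm for $n$-variable instances with time bound $\bigoh^*((cn/\log n)^n)$ and space bound $\bigoh^*((cn/\log n)^{n/2})$, for some constant $c$. We give a short new proof of this theorem and lower the space bound to $2^{\bigoh(n\sqrt{\log n})}$. The proof greedily splits a solution into chains of nested regions. If the chains are short, a coarse ordering of the variables suffices to find a solution. If they are long, we can cheaply guess part of the solution without the names of its variables, and recover the names by triangle detection. The algorithm is deterministic. The result is asymptotic, and our constant $c$ is large.
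\end{abstract}

\section{Introduction}

\emph{Qualitative reasoning} describes objects in space or time by how they relate to each other. In the calculus \rcc{} \citep{RCC92} the objects are regions, and an instance lists, for each pair of variables, which of eight topological relations may hold between them. Deciding satisfiability is NP-complete \citep{RN99}. Since there are infinitely many regions, even exhaustive search needs a suitable notion of certificate. Orderings of the $n$ variables, with ties, provide one and give an $\bigoh^*((0.531n)^n)$ time algorithm \citep{JLO21}.

How much of this search can be avoided? For \emph{partially ordered time} there is an $\bigoh^*((0.2601n)^n)$ time algorithm \citep{EL23a}, and for \emph{Allen's interval algebra} an $o(n)^n$ time algorithm \citep{EL23b}. The first $o(n)^n$ bound for \rcc{} is due to \citet{LGE26}: for some constant $c$, it suffices to use $\bigoh^*((cn/\log n)^n)$ time and $\bigoh^*((cn/\log n)^{n/2})$ space. Their algorithm uses dynamic programming and stores a family of total orders for every set of variables. Its analysis introduces \emph{inconsistency paths} and a dominance relation based on them. It then needs an argument that dominated orders can be discarded, and an extremal bound on the number of orders that remain.

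We prove this theorem by direct enumeration, with space reduced to $2^{\bigoh(n\sqrt{\log n})}$ (Theorem~\ref{thm:main}). Their separate results on redundancy and on interval algebra are not treated here. We never compare one partial solution with another, and all our counting is done with binomial coefficients. Only two classical results are used without proof: path consistency decides networks of basic \rcc{} relations, and matrices can be multiplied in subcubic time.

The idea is to split an unknown solution into chains under inclusion. Short chains allow an ordering with many ties, and there are few such orderings. Long chains give a different saving. The relations between two chains change monotonically along them, so they have a short description as long as we do not say which variable sits where. We therefore leave about $n/\sqrt{\log n}$ positions unnamed. Filling them is a finite binary constraint problem, which matrix multiplication solves faster than exhaustive search.

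The individual tools have earlier sources. Orders as certificates for \rcc{} come from \citet{JLO21}. We reprove the required tractability statement with the argument of \citet{JC95} for ordered domains; it also reflects the Horn structure studied by \citet{RN99}. Greedy chain decompositions were used for sorting by \citet{CFJJM13}, and our passage from weights to ranks is a rounded form of the transfer map of \citet{S86}. Describing a poset one pair of chains at a time is familiar from the enumeration of posets of bounded width \citep{BG96}. The reduction to triangles is due to \citet{NP85} and \citet{W05}. Our contribution is the case distinction that makes these tools cover every \rcc{} instance.

\section{Preliminaries}

Logarithms are to base $2$ unless indicated, and $\bigoh^*$ hides factors polynomial in the input size. We work on a random access machine and do not count the input in space bounds. We use that two $M\times M$ Boolean matrices can be multiplied deterministically in $\bigoh(M^{2.81})$ time and $\bigoh(M^2)$ space, up to factors polynomial in $\log M$ \citep{S69}.

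\subsection{The Region Connection Calculus}

A \emph{region} is a nonempty proper subset $X$ of $\mathbb{R}^d$ that is the closure of its interior $X^\circ$. We use six \emph{predicates} on pairs of regions, namely
\[
\mathsf{C}\colon X\cap Y\neq\emptyset,\qquad
\mathsf{O}\colon X^\circ\cap Y^\circ\neq\emptyset,\qquad
\mathsf{P}\colon X\subseteq Y,\qquad
\mathsf{N}\colon X\subseteq Y^\circ,
\]
and the inverses $\mathsf{P}^{-1}$ and $\mathsf{N}^{-1}$. We identify each of the eight \emph{basic relations} with the set of predicates that it makes true:
\[
\begin{array}{lll}
DC=\emptyset, & EC=\{\mathsf{C}\}, & PO=\{\mathsf{C},\mathsf{O}\},\\[2pt]
TPP=\{\mathsf{C},\mathsf{O},\mathsf{P}\},\quad &
NTPP=\{\mathsf{C},\mathsf{O},\mathsf{P},\mathsf{N}\},\quad &
EQ=\{\mathsf{C},\mathsf{O},\mathsf{P},\mathsf{P}^{-1}\},
\end{array}
\]
together with the inverses $TPP^{-1}$ and $NTPP^{-1}$.

\subsection{Constraint Networks}

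A \emph{network} $f$ over a set $V$ gives each pair $(x,y)\in V^2$ a set $f(x,y)$ of basic relations, where $f(x,x)=\{EQ\}$ and $f(y,x)$ consists of the inverses of the members of $f(x,y)$. A \emph{solution} $\sigma$ assigns regions to the variables so that the relation between $\sigma(x)$ and $\sigma(y)$ always belongs to $f(x,y)$. The problem $\csp(\rcc^U)$ asks whether a given network has a solution. An arbitrary list of constraints, each a union of basic relations, can be put in this form or rejected in polynomial time.

\begin{fact}[\citealp{N95,RN99,R02}]\label{fact:pc}
For every $d\geq 1$, a network with exactly one basic relation on each pair has a solution in $\mathbb{R}^d$ if and only if it is path consistent, i.e., every triple of variables obeys the \rcc{} composition table.
\end{fact}

The entries of this fixed table play no role below. We only need that such a network is satisfiable when all its triples are, and that the dimension is irrelevant. The same condition characterizes satisfiability in the homogeneous representation of \citet{BW11}, which is the domain used by \citet{LGE26}. Hence both domains define the same problem.

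\section{Ranking the Variables}

We begin with the polynomial-time test used throughout. Call a network \emph{linear} if each set $f(x,y)$ is totally ordered by inclusion.

\begin{lem}\label{lem:linear}
Satisfiability of linear networks is decidable in polynomial time.
\end{lem}
\begin{proof}
As long as there are $x,y,z$ and $R\in f(x,y)$ such that no solution of the subnetwork on $\{x,y,z\}$ uses $R$ on $(x,y)$, delete $R$ from $f(x,y)$ and its inverse from $f(y,x)$. This takes polynomial time and preserves all solutions. Reject if a set is empty. Otherwise we claim that choosing the least remaining relation on every pair gives a satisfiable network.

By Fact~\ref{fact:pc} it suffices to consider a triple. For each of its three pairs, take a solution on the triple that uses the least relation on that pair. Call these $\sigma_1,\sigma_2,\sigma_3$ and put $\sigma(v)=\sigma_1(v)\times\sigma_2(v)\times\sigma_3(v)$. Products of regions are regions, and a predicate holds between two products exactly when it holds in every factor. Thus the relation of $\sigma$ on a pair is the intersection of three remaining relations, one of which is the least. It is therefore the least one.
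\end{proof}

Any ordering of the variables makes a network linear, as follows.

\begin{definition}
Let $A\subseteq V$ and $r\colon A\to\mathbb{Q}$. The network $f_r$ over $A$ is given by
\[
f_r(x,y)=f(x,y)\cap
\begin{cases}
\{DC,EC,PO,TPP,NTPP\} & \text{if } r(x)<r(y),\\
\{DC,EC,PO,EQ\} & \text{if } r(x)=r(y),\\
\{DC,EC,PO,TPP^{-1},NTPP^{-1}\} & \text{if } r(x)>r(y).
\end{cases}
\]
We call $r$ a \emph{ranking} of $A$ for a solution $\sigma$ of $f$ if, for all $x,y\in A$, $\sigma(x)\subsetneq\sigma(y)$ implies $r(x)<r(y)$ and $\sigma(x)=\sigma(y)$ implies $r(x)=r(y)$.
\end{definition}

The network $f_r$ is linear and its solutions satisfy $f$ on $A$. Conversely, if $r$ is a ranking for $\sigma$, then $\sigma$ restricted to $A$ solves $f_r$.

\section{A Simpler Algorithm for RCC-8}

We first attach a \emph{shape} to every solution and divide the shapes into \emph{wide} and \emph{narrow} ones. We then give one search procedure for each kind. The final algorithm tries all shapes. Fix a network $f$ over $V$, let $n=|V|$, and put
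\[
T=\left\lceil \frac{5000\,n}{\log n}\right\rceil,\qquad
m=\left\lceil \frac{n}{\sqrt{\log n}}\right\rceil .
\]
Instances of bounded size can be solved by brute force, so we assume that $n$ is sufficiently large. In particular, $T\leq n$ and $(\log n)^m\leq 2^n$.

\subsection{The Shape of a Solution}

A \emph{shape} is a sequence $\lambda_1\geq\dots\geq\lambda_k$ of positive integers with sum $n$. There are at most $2^n$ shapes. We view a shape as a diagram with $\lambda_i$ \emph{cells} in row $i$, and write $\ell(x)$ for the length of the row containing the cell $x$.

Given a solution $\sigma$, a \emph{chain} is a set of variables whose regions are pairwise comparable under $\subseteq$. Equal regions are allowed. Repeatedly remove a largest chain from the remaining variables and write it, in increasing order, as the next row of a diagram. Ties are broken in any fixed way. The resulting shape is the \emph{shape of $\sigma$}. When discussing $\sigma$ we identify each variable with its cell.

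\begin{lem}\label{lem:greedy}
Variables with equal regions lie in the same row. For every $t\geq 0$, a chain contains at most $t$ variables $x$ with $\ell(x)\leq t$.
\end{lem}
\begin{proof}
If two variables with equal regions were in different rows, the earlier row could have been made longer. For the second claim, consider the first row of length at most $t$, if there is one. All variables with $\ell(x)\leq t$ were available when it was chosen, and it was a largest chain among them.
\end{proof}

The following parameters depend only on the shape. Informally, $L$ bounds the row lengths apart from a few exceptions, and $J$ measures how far the rows fall short of $L$.

\begin{definition}
Let $L$ be the least integer $L\geq T$ such that fewer than $m$ cells satisfy $\ell(x)>L$, and call these cells \emph{exceptional}. Put
\[
j(x)=\max\{0,\lfloor\log_8(L/\ell(x))\rfloor\},\qquad J=\sum_x j(x).
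\]
The shape is \emph{wide} if $2^J\geq (L/T)^n$, and \emph{narrow} otherwise.
\end{definition}

Note that $T\leq L\leq n$, so both $n/L$ and $L/T$ are at most $\log n$.

\begin{example}
Suppose that all rows have the same length $\ell$. If $\ell\leq T$, then $L=T$ and the shape is wide. Here no chain has more than $T$ elements, so one of the $T^n$ functions $V\to\{1,\dots,T\}$ is a ranking. If $\ell>T$, then $L=\ell$ and $J=0$, and the shape is narrow. Here there are fewer than $(\log n)/5000$ rows. We will see that the relations of a cell cost, on average, a constant number of bits per row. This is much less than the $\log n$ bits needed to name its variable.
\end{example}

\subsection{Wide Shapes}

For a wide shape we enumerate rankings of all of $V$. A variable in a short row receives a rank divisible by a large number, which leaves few choices for it. Call a procedure \emph{sound} if it accepts only when $f$ is satisfiable.

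\begin{lem}\label{lem:wide}
There is a sound procedure that, given $f$ and a wide shape, accepts whenever $f$ has a solution of that shape. It uses $\bigoh^*((24T)^n)$ time and polynomial space.
\end{lem}
\begin{proof}
Let $\sigma$ be such a solution. Give $x$ the weight $p(x)=L/n$ if it is exceptional and $p(x)=4^{j(x)}$ otherwise. A non-exceptional variable with $j(x)=i$ has $\ell(x)\leq L/8^i$. By Lemma~\ref{lem:greedy}, every chain therefore has total weight at most
\[
n\cdot\frac{L}{n}+\sum_{i\geq 0}4^i\cdot\frac{L}{8^i}=3L.
\]
Working upwards under inclusion, let $r(x)$ be the least positive multiple of $p(x)$ that exceeds $r(y)$ for all $y$ with $\sigma(y)\subsetneq\sigma(x)$. Variables with equal regions have equal weights by Lemma~\ref{lem:greedy}, so $r$ is a ranking. By induction, $r(x)$ is at most the weight of some chain ending in $x$. Hence $r(x)\leq 3L$.

The procedure enumerates all candidates for $r$. It chooses a set of fewer than $m$ exceptional variables, in at most $2^n$ ways. It then chooses integers $0\leq j(x)\leq\log_8L$ with sum $J$ for the other variables, in at most $\binom{n+J}{n}\leq 2^{n+J}$ ways. These choices determine $p$. Finally it chooses for each $x$ a positive multiple $r(x)\leq 3L$ of $p(x)$, in at most
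\[
\prod_{x\in V}\frac{3L}{p(x)}\leq (3L)^n\,4^{-J}\,(n/L)^m\leq (6L)^n\,4^{-J}
\]
ways. This gives at most $(24L)^n2^{-J}\leq(24T)^n$ candidates, since the shape is wide. The procedure accepts if $f_r$ is satisfiable for one of them, which it tests by Lemma~\ref{lem:linear}.
\end{proof}

\subsection{Narrow Shapes}

Fix a narrow shape. Let $F$ consist of its first $m$ cells, read row by row, and let $A$ consist of the other cells. All exceptional cells lie in $F$. An \emph{outline} of a solution $\sigma$ of this shape is a pair $(r,g)$, where $r$ is a ranking of $A$ for $\sigma$, and $g(x,y)$ is the basic relation between $\sigma(x)$ and $\sigma(y)$ for every cell $x$ and every $y\in F$. Both are functions of cells, so an outline does not record which variable occupies which cell.

\begin{lem}\label{lem:outline}
Given a narrow shape, one can generate a list that contains an outline of every solution of that shape, in $n^{0.02m}\,2^{\bigoh(n\log\log n)}$ time and polynomial working space.
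\end{lem}
\begin{proof}
We describe an outline by a few \emph{staircases}, i.e., functions from the cells to $\{0,\dots,L\}$ that are nondecreasing along every row. Since $L/\ell(x)<8^{j(x)+1}$, the number of staircases is
\[
Q=\prod_{i=1}^k\binom{L+\lambda_i}{\lambda_i}
\leq\prod_x e\left(1+\frac{L}{\ell(x)}\right)
\leq(9e)^n8^J\leq 2^{5n+3J}.
\]
Narrowness gives $J<n\log(L/T)$. Hence $L>T$, and
\begin{equation}\label{eq:Q}
\log Q\leq 8nL/T\qquad\text{and}\qquad\log Q=\bigoh(n\log\log n).
\end{equation}

Let $\sigma$ be a solution of the given shape. For $x\in A$, let $r(x)$ be the largest $t$ for which there are $x_1,\dots,x_t=x$ in $A$ with $\sigma(x_1)\subsetneq\dots\subsetneq\sigma(x_t)$. This is a ranking of $A$. It is bounded by $L$, by Lemma~\ref{lem:greedy}, as $A$ has no exceptional cell. Extended by $0$ on $F$, it is a staircase.

We turn to $g$. Since $L>T$, minimality of $L$ shows that at least $m$ cells have $\ell(x)\geq L$. Thus every row meeting $F$ has length at least $L$. A row of length $\ell\geq L$ can be cut into $\lceil\ell/L\rceil\leq 2\ell/L$ \emph{pieces} of at most $L$ consecutive cells. At most one row lies only partly in $F$, so $F$ can be cut in a fixed way into $s\leq 2m/L+1$ pieces.

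Fix a piece $Y$ and a predicate $\pi$. In each argument, $\pi$ is preserved either by enlarging the region or by shrinking it. Therefore the set
\[
Y_x=\{y\in Y\mid\pi(\sigma(x),\sigma(y))\}
\]
is a prefix or a suffix of $Y$, and it either grows or shrinks as $x$ moves along a row. Both alternatives depend only on $\pi$. So one of $x\mapsto|Y_x|$ and $x\mapsto L-|Y_x|$ is a staircase that determines all the sets $Y_x$. Six staircases per piece thus determine $g$.

We list the pairs $(r,g)$ decoded from all tuples of $6s+1$ staircases. By~\eqref{eq:Q}, the logarithm of the number of tuples is at most
\[
\left(\frac{12m}{L}+7\right)\log Q
\leq\frac{96mn}{T}+\bigoh(n\log\log n)
\leq 0.02\,m\log n+\bigoh(n\log\log n).\qedhere
\]
\end{proof}

It remains to put the variables into the cells. We do this by brute force on $A$ and by triangle detection on $F$.

\begin{lem}\label{lem:narrow}
There is a sound procedure that, given $f$ and a narrow shape, accepts whenever $f$ has a solution of that shape. It uses $\bigoh^*((n/\log n)^n)$ time and $2^{\bigoh(n\sqrt{\log n})}$ space.
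\end{lem}
\begin{proof}
Try every pair $(r,g)$ from Lemma~\ref{lem:outline} and each of the at most $n^{n-m}$ ways to place distinct variables in the cells of $A$. Identify these variables with their cells, and let $U$ be the set of the $m$ remaining variables. Accept if the following tests both succeed.
\begin{enumerate}
\item[(a)] Using $f_r$ on $A$, and $g$ and its inverses on the pairs meeting $F$, defines a satisfiable network over $A\cup F$.
\item[(b)] There is a map $\varphi\colon U\to F$ such that $g(a,\varphi(u))\in f(a,u)$ and $g(\varphi(u),\varphi(v))\in f(u,v)$ for all $a\in A$ and $u,v\in U$.
\end{enumerate}
If $\tau$ solves the network in (a) and $\varphi$ satisfies (b), then $a\mapsto\tau(a)$, $u\mapsto\tau(\varphi(u))$ solves $f$, whether or not $\varphi$ is injective. So the procedure is sound. Conversely, if $f$ has a solution of the given shape, then both tests succeed for its listed outline and its own placement of the variables.

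The network in (a), if well defined, is linear, so this test takes polynomial time by Lemma~\ref{lem:linear}. For (b), split $U$ into three parts of size at most $\lceil m/3\rceil$. Form a tripartite graph whose vertices are the maps from one part to $F$. Join two maps on different parts if their union satisfies all conditions of (b) that concern only those parts. Each condition involves at most two members of $U$, so the maps $\varphi$ correspond exactly to the triangles. The graph has at most $3m^{\lceil m/3\rceil}$ vertices, and squaring its adjacency matrix reveals whether it has a triangle. As $2.81/3<0.94$, this takes $\bigoh^*(m^{0.94m})$ time. The space is $2^{\bigoh(m\log m)}=2^{\bigoh(n\sqrt{\log n})}$.

The total time is at most
\[
n^{0.02m}\cdot n^{n-m}\cdot n^{0.94m}\cdot 2^{\bigoh(n\log\log n)}
\leq n^n\cdot 2^{-0.04\,n\sqrt{\log n}+\bigoh(n\log\log n)},
\]
which is below $n^n2^{-n\log\log n}=(n/\log n)^n$ for large $n$.
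\end{proof}

The two procedures together give the result.

\begin{theorem}\label{thm:main}
There is a constant $c$ such that $\csp(\rcc^U)$ on $n$ variables can be decided deterministically in $\bigoh^*((cn/\log n)^n)$ time and $2^{\bigoh(n\sqrt{\log n})}$ space. In particular, the space is $\bigoh^*((cn/\log n)^{n/2})$.
\end{theorem}
\begin{proof}
For each of the at most $2^n$ shapes, compute $L$ and $J$. Run the procedure of Lemma~\ref{lem:wide} if the shape is wide, and that of Lemma~\ref{lem:narrow} otherwise. Accept if some run accepts. This is correct because both procedures are sound and every solution has a shape. The time is $\bigoh^*((48T)^n)$, so $c=250000$ suffices, and the runs reuse the same space.
\end{proof}

\section{Concluding Remarks}

The proof uses two properties of \rcc{}: linear networks are tractable, and the basic relations are determined by a fixed number of predicates that are monotone under inclusion. It also shows where the factor $\log n$ comes from. With $w$ chains of equal length, ranking costs $(n/w)^n$, whereas leaving a cell unnamed costs $\bigoh(w)$ bits and saves a constant fraction of $\log n$ bits. The second method thus works until $w$ reaches the order of $\log n$, where the first takes over.

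Several questions remain. We have not optimized $c$ or the size from which the estimates apply, and we make no claim of practical efficiency. Can the same time bound be reached with a small constant, or in polynomial space? Triangle detection is our only step that needs more space. Finally, is \rcc{} solvable in $n^{(1-\varepsilon)n}$ time for some $\varepsilon>0$? Solutions consisting of about $\log^2n$ chains of equal length are a natural test case, since neither of our two methods reaches such a bound for them.

\end{document}
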